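# The Capacity of LLM Inference Clusters with KV Cache Memory Constraints: Replicated, Disaggregated and Pipelined Serving

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of GPUs needed to serve a large language model (LLM) depends on whether they are organized as replicas, as separate prefill and decode pools, or as pipelines. Nie, Si and Zhou (2026) gave stability conditions for one memory-constrained worker with a constant batch time, and left disaggregated and pipelined systems open. We determine the largest arrival rate per worker that these architectures can sustain, for every monotone batch-time function, together with the mean latencies attainable at each rate. The instability bound holds at every cluster size, even if output lengths are known and key-value (KV) caches move for free between steps. As the cluster becomes deep and wide, the bound is approached by a policy that does not know output lengths and never swaps, moves or evicts a cache.

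For affine batch times and small requests, the answer is given by an explicit $2\times2$ matrix. Replicas, and optimally split disaggregated pools, need its *trace* in worker-seconds per request. The best architecture needs its *largest eigenvalue*. For small requests and any batch-time function, no architecture with the same KV budget beats replicas by more than a factor of two, and one pipeline of $P$ workers can gain a factor arbitrarily close to $2-2/P$.

## 1 Introduction

LLM services run on large GPU clusters, and an operator must decide how large a cluster to buy. Two resources limit what a cluster can serve. Every batch takes GPU time, and every request in progress holds a KV cache that grows with each token (Kwon et al., 2023).

Nie, Si and Zhou (2026) turned the memory limit into a provisioning rule. Suppose that a worker stores $M$ tokens and that every batch takes $\bar b$ seconds. Let $G$ be the expected sum of a request's cache sizes over all its steps. They showed that the stability threshold is essentially $\mu=M/(\bar bG)$, so about $\lambda/\mu$ replicas are needed at arrival rate $\lambda$. Their analysis assumes free swapping to the CPU, and $\bar b$ must be measured again for each workload. They asked for closed-form conditions for pipeline parallelism and for prefill-decode disaggregation.

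The question behind this is how many GPUs are needed when the architecture is also a choice, possibly under latency targets (see also Zhou, 2026). Answering it requires a bound that covers all the architectures at once, and a system that attains the bound.

The system is the difficult part. A batch that waits between two pipeline stages keeps its memory, so waiting reduces capacity. An optimal cluster must therefore keep its workers almost always busy while batches almost never wait. It must also mix fast and slow batches, as our closed form shows. Finally, a request whose cache stays in place must visit the same workers in its fast steps and in its slow ones.

This paper makes three contributions.

1. **Capacity.** We identify a rate $\mu^*$ such that $N$ workers are overloaded whenever $\lambda>N\mu^*$, under every architecture and policy in our model (Theorem 4.1). Every per-worker rate below $\mu^*$ is sustained by a sufficiently deep and wide cluster, without length predictions or cache movement (Theorem 4.2). The two theorems also give the tradeoff between throughput and mean latency.

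2. **Closed Forms.** We give the exact thresholds of replicated and disaggregated clusters and compare them with $\mu^*$ (Theorem 5.1). Affine batch times yield the trace and eigenvalue formulas (Theorem 5.2). Under a roofline batch time, replicas are already essentially optimal (Theorem 5.3).

3. **Finite Pipelines.** We give an explicit stability condition for one pipeline of any depth (Theorem 5.4). It shows that the gain over replicas appears with three workers, and that the factor two is tight.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 states the main theorems, Section 5 evaluates them, and Section 6 discusses their scope. Complete proofs are in the appendices.

## 2 Literature Review

**Queueing and LLM Inference.** Li, Dai and Peng (2025) study throughput optimality when computation is the only constraint. For one worker with limited memory, Ao et al. (2025) design threshold policies from a fluid model, Dong and Cao (2026) give stability guarantees for flow-controlled admission, and Li, Wang and Si (2026) analyze a $c\mu$ rule. Ao et al. (2026) show that cache growth can cause eviction cycles that destroy throughput. The closest work is Nie, Si and Zhou (2026). We use their request model, and our instability proof extends their accounting of memory over a request's lifetime.

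**Clusters and Pipelines.** Lin et al. (2026) obtain asymptotically optimal control of many replicas, each with a fixed number of batch slots. Sun, He and Hou (2026) compose overlapping chains of servers under memory limits, with preallocated caches and service times that do not depend on load. Helix (Mei et al., 2025) also assigns each request its own chain. We use this idea in a setting where batches contend for workers and caches grow.

Among systems, DistServe (Zhong et al., 2024) and Splitwise (Patel et al., 2024) put prefill and decode on different workers, and TD-Pipe (Zhang et al., 2025) separates them in time. Sarathi-Serve (Agrawal et al., 2024) and gLLM (Guo et al., 2025) equalize batch times to remove idle gaps from a pipeline. PipeFill (Arfeen et al., 2024) fills such gaps with other jobs during training.

**Processing Networks and Packet Routing.** Our rate is defined by a static planning problem of the kind used for stochastic processing networks (Dai and Harrison, 2020). In that theory waiting jobs normally consume no resource, whereas here they consume memory. Leighton, Maggs and Rao (1994) schedule packets within a constant factor of congestion plus dilation. We need both losses to vanish, and we obtain this by choosing the routes. The construction uses the return-time lemma of Kac (1947). The optimization behind Theorem 5.2 resembles the square-root capacity assignment of Kleinrock (1964).

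## 3 Model

**Prompt Processing.** The system starts empty, and requests arrive as a Poisson process of rate $\lambda$. Their prompt and output lengths $(s,o)$ are i.i.d. with finite support. The chunk size $\hat s$ divides $s$. A request makes $s/\hat s$ prefill steps and then $o\ge1$ decode steps, one after another. Its $j$th step has *type* $z=(s,j)$ and needs

$$
m_z=\begin{cases} j\hat s, & j\le s/\hat s,\\ s+j-s/\hat s, & j>s/\hat s\end{cases}
$$

tokens of memory. Let $\nu_z$ be the probability that a request has a step of type $z$, and let $\mathcal Z$ be the finite set of types with $\nu_z>0$. Put $G=\sum_z\nu_zm_z$ and $L=\max_zm_z$.

**Batch Processing Time.** A batch is a vector $x\in\mathbb Z_+^{\mathcal Z}$ that counts its steps by type. Its memory is $m(x)=\sum_zx_zm_z$. One worker needs $\tau(x)$ seconds to pass it through the whole model.

We assume only that $\tau$ is nondecreasing in each coordinate, and positive and finite on single steps. We set $\tau(0)=0$, and all formulas for $\tau$ refer to $x\ne0$. The value $\tau(x)=\infty$ forbids a batch, so token budgets are included.

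**Workers and Stages.** There are $N$ identical workers. Each has a KV budget of $M$ tokens, and $\delta=L/M<1$. A tensor-parallel group counts as one worker. The model is cut into $P\ge1$ equal stages, and we call $P$ the *depth*. A step passes through the stages in order. It is *in flight* from the start of its first stage to the end of its last. Two constraints apply.

1. *Computation.* A *run* takes one batch $x$ through one stage and occupies one worker for $\tau(x)/P$ seconds. A worker performs one run at a time. Batches may be regrouped between stages.
2. *Memory.* Throughout its flight, a step of type $z$ stores $m_z/P$ tokens for each stage, on the worker that runs that stage for it. No worker may ever store more than $M$ tokens.

Replicas are the case $P=1$. In a *disaggregated* cluster, $P=1$ and each worker serves only prefill steps or only decode steps. Larger $P$ covers pipelines, pipelined prefill and decode pools, and overlapping chains of workers.

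**Scheduling Policies.** An *unrestricted* policy is any schedule that obeys the two constraints. It may know all arrivals and output lengths in advance, and may run any stage on any worker. Between two steps of a request, it may swap the cache out or move it at no cost.

A *resident* policy obeys three further rules.

- Each worker runs only one stage.
- Each request uses the same worker at a given stage in all its steps, and keeps its cache on these workers until it finishes.
- The policy knows the arrival rate and the length distribution. It sees $s$ on arrival, and learns $o$ only when the request finishes.

**System Stability and Latency.** A policy is *stable* if it routes arrivals independently to finitely many subsystems, each of which is a positive recurrent Markov chain when observed at regular intervals. Let $Q(t)$ be the number of unfinished requests. The system is *overloaded* if $\liminf_t Q(t)/t>0$ almost surely. An architecture has *threshold* $\lambda_0$ if some unrestricted policy is stable when $\lambda<\lambda_0$, and every unrestricted policy is overloaded when $\lambda>\lambda_0$.

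A step becomes ready when its request arrives or completes the preceding step. Its *latency* is the time from then until it completes. Let $D_z$ be the limit superior of the average latency of the type-$z$ steps, taken in order of request arrival. The mean time to first token and the mean time per output token are linear combinations of these averages.

## 4 Stability and Instability Conditions for a Cluster

A *plan* is a finitely supported family $y=(y_x)$ of nonnegative numbers, indexed by the nonzero batches with $\tau(x)<\infty$, such that $\sum_xy_x\,x=\nu$. Thus $y_x$ is the number of batches $x$ used per request. Define

$$
C(y)=\sum_xy_x\tau(x),\qquad U(y)=\frac1M\sum_xy_x\tau(x)m(x),\qquad t_z(y)=\frac1{\nu_z}\sum_xy_xx_z\tau(x).
$$

If nothing ever waits, $C$ is the worker time used per request, $U$ is the memory-time used per request divided by $M$, and $t_z$ is the mean latency of type $z$. Set

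$$
V(y)=\max\{C(y),U(y)\},\qquad \mu^*=\frac1{\inf_yV(y)}. \tag{1}
$$

If $\tau\equiv\bar b$, then $U=\bar bG/M$ for every plan, and $C$ can be made arbitrarily small. So (1) recovers the rate of Nie, Si and Zhou.

**Theorem 4.1.** *For every $N$, every depth $P$ and every unrestricted policy, the following hold almost surely.*

*(a) $\liminf_{t\to\infty}Q(t)/t\ge(\lambda-N\mu^*)\min_z\nu_z$. In particular, the system is overloaded if $\lambda>N\mu^*$.*

*(b) If every $D_z$ is finite, then for each $\varepsilon>0$ there is a plan $y$ with $\lambda V(y)\le(1+\varepsilon)N$ and $t_z(y)\le D_z+\varepsilon$ for all $z$.*

This bound treats the memory of all workers as one pool and ignores all waiting. The next theorem shows that it is nevertheless tight.

**Theorem 4.2.** *Let $y$ be a plan, $0<\rho<1/V(y)$ and $\varepsilon>0$. There are constants $P_0$ and $R$ with the following property. For all $P\ge P_0$, $N\ge RP$ and $0<\lambda\le\rho N$, some resident policy of depth $P$ is stable and has $D_z\le t_z(y)+\varepsilon$ almost surely for all $z$.*

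The theorem does not require $\delta$ to be small.

*Proof Sketch.* On a fully loaded chain of workers, fast batches keep running into slow ones. We therefore split the traffic into many lightly loaded virtual pipelines, called *lanes*. Each request stays in one lane. Each worker serves many lanes, and the lanes are regrouped at every stage.

At a given stage, a lane needs $K$ short windows in each period of $T$ clock ticks. Their positions form a point $\psi\in\mathbb Z_T^K$. We construct a set $\mathcal G$ that contains almost all such points. If every point of $\mathcal G$ is used by equally many lanes, then the lanes can be packed onto workers with almost no idle time.

Moving to the next stage without waiting translates $\psi$ by the vector of run times. The result may lie outside $\mathcal G$. In that case we repeat the translation until it returns to $\mathcal G$. This first-return map is a bijection of $\mathcal G$, so the same packing works at every stage. By Kac's lemma, the mean return time is close to one, so almost no time is spent waiting.

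A step lasts of order $P$ periods, and each lane holds of order $P$ tokens in flight. Queues of order $\sqrt P$ absorb the randomness of output lengths at a negligible cost in memory. If a queue exceeds this size, the lane stops admitting and finishes its requests one at a time. This happens too rarely to affect throughput or mean latency. $\square$

Appendix A proves both theorems and the following provisioning rule.

**Corollary 4.3.** *Let $N^*(\lambda)$ be the least number of workers for which some policy of some depth is stable. For unrestricted and for resident policies alike,*

$$
N^*(\lambda)\ge\lambda/\mu^*\quad\text{for all }\lambda,\qquad \lim_{\lambda\to\infty}N^*(\lambda)/\lambda=1/\mu^*.
$$

*Suppose that finite targets $D_z\le\bar D_z$ are also required, and that some plan meets all of them strictly. Then the same statements hold with $1/\mu^*$ replaced by $\inf\{V(y):t_z(y)\le\bar D_z\text{ for all }z\}$.*

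Thus, when the depth can be chosen, length prediction, swapping and cache transfer together save only a vanishing fraction of a large cluster.

## 5 Closed-Form Rates and a Numerical Example

The theorems of this section are proved in Appendix B. Superscripts "pre" and "dec" mean that a quantity is computed from the prefill types only or the decode types only.

### 5.1 Replicas and Disaggregation

Let $1/\mu_1$ be the minimum of $C(y)$ over the plans whose batches all satisfy $m(x)\le M$.

**Theorem 5.1.** *The threshold of $N$ replicas is $N\mu_1$. The threshold of a disaggregated cluster with $N=N^{\rm pre}+N^{\rm dec}$ workers is*

$$
\min\{N^{\rm pre}\mu_1^{\rm pre},\,N^{\rm dec}\mu_1^{\rm dec}\}\le N\mu_1 .
$$

*Moreover,*

$$
\mu_1\le\mu^*\le\Big(1+\frac1{1-\delta}\Big)\mu_1 .
$$

### 5.2 Affine and Roofline Batch Times

Let $a>0$ be a fixed cost per batch, such as the time to read the model weights. Let $w_z\ge0$ be the work of a type-$z$ step. Write $w(x)=\sum_zx_zw_z$, $W=\sum_z\nu_zw_z$ and $\bar w=\max_zw_z$. Define

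$$
v_z=\begin{pmatrix}\sqrt{am_z/M}\\ \sqrt{w_z}\end{pmatrix},\qquad \Gamma=\sum_z\nu_z\,v_zv_z^{\top}.
$$

Then $\operatorname{tr}\Gamma=aG/M+W$. The largest eigenvalue of $\Gamma$ is

$$
\|\Gamma\|=\frac12\Big(\frac{aG}M+W\Big)+\sqrt{\frac14\Big(\frac{aG}M-W\Big)^2+\frac aM\Big(\sum_z\nu_z\sqrt{m_zw_z}\Big)^2}.
$$

**Theorem 5.2.** *If $\tau(x)=a+w(x)$, then*

$$
\|\Gamma\|\le\frac1{\mu^*}\le(1+\delta)\|\Gamma\|,\qquad \operatorname{tr}\Gamma\le\frac1{\mu_1}\le\frac{\operatorname{tr}\Gamma}{1-\delta}.
$$

*The second pair of bounds also holds for each pool of a disaggregated cluster.*

Up to the factor $1-\delta$, a disaggregated cluster therefore has threshold

$$
\min\{N^{\rm pre}/\operatorname{tr}\Gamma^{\rm pre},\ N^{\rm dec}/\operatorname{tr}\Gamma^{\rm dec}\}.
$$

Splitting the workers in proportion to the two traces gives $N/\operatorname{tr}\Gamma$, the same as for replicas. The best architecture saves the smaller eigenvalue of $\Gamma$ on each request. That eigenvalue is zero exactly when $w_z/m_z$ is the same for all types. The plan used in the proof puts type $z$ in batches of size proportional to $1/\sqrt{m_zw_z}$.

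Unequal batch times are necessary for this saving. Suppose that every run is allotted the same time $t/P$. Theorem 4.1 then applies with $\tau$ replaced by $t$ where $\tau\le t$, and by $\infty$ elsewhere. Every plan now has $U=tG/M$ and $C=t\sum_xy_x\ge a\sum_xy_x+W$. Dividing by $C$ gives

$$
1\ge\frac{aG/M}{U}+\frac WC\ge\frac{\operatorname{tr}\Gamma}{V}.
$$

So a perfectly balanced pipeline cannot beat the trace.

The conclusion changes if reading the weights overlaps perfectly with the work $w$, and attention adds a cost $\kappa\ge0$ per cached token.

**Theorem 5.3.** *Let $\tau(x)=\max\{a,w(x)\}+\kappa m(x)$ and $\delta<1/2$. Put $V_0=\max\{aG/M,W\}+\kappa G$. Then*

$$
V_0\le\frac1{\mu^*}\le\frac1{\mu_1}\le\frac{V_0+2\bar wG/M}{1-2\delta}.
$$

In this model, when single steps are small, no architecture improves appreciably on replicas.

### 5.3 One Pipeline of Finite Depth

Prefill often carries much of the work but little of the sum $G$. One pipeline can exploit this. It circulates $k<P$ decode batches that never wait, and runs prefill batches in the gap behind them.

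**Theorem 5.4.** *Let $\tau(x)=a+w(x)$, $\delta<1/4$, $N=P\ge2$ and $k\in\{1,\dots,P-1\}$. Put*

$$
G'=\frac{G+PG^{\rm pre}}{1-4\delta},\qquad \alpha^{\rm dec}=\frac{(a+2\bar w^{\rm dec})G'}M,\qquad \alpha^{\rm pre}=\frac{(a+2\bar w^{\rm pre})G'}M .
$$

*A stable policy with one worker per stage exists whenever*

$$
\frac\lambda P\cdot\max\Big\{\alpha^{\rm dec}+\frac PkW^{\rm dec},\ \frac{\alpha^{\rm pre}+PW^{\rm pre}}{P-k}\Big\}<1. \tag{2}
$$

*The policy does not use output lengths. As in Nie, Si and Zhou, it may swap caches between steps.*

This theorem shows that the factor two in Theorem 5.1 is tight. Fix $P\ge3$ and let the integer $r$ tend to infinity. Give every request $s=\hat s=r^2$ and $o=r$. Let $w_z$ be the number of tokens that the step processes, and let $M=r^4$. Choose $a$ so that $\alpha:=aG/M$ equals $PW/(P-2)$.

Then $G\sim r^3$, $G^{\rm pre}=W^{\rm pre}=\bar w=r^2$, $W^{\rm dec}=r$ and $\delta\to0$, while $a$ is of order $r^3$. With $k=1$, both terms of the maximum in (2) are asymptotic to $\alpha$. Replicas need at least $\operatorname{tr}\Gamma=(2-2/P)\alpha$ worker-seconds per request. So the gain of the pipeline tends to $2-2/P$. Since $\|\Gamma\|\ge\alpha$, this pipeline is also asymptotically optimal among all architectures.

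### 5.4 A Numerical Example

Take affine batch times with $aG/M=4$, $W^{\rm dec}=1$ and $W^{\rm pre}=3$, and let decode work be proportional to memory. In the limit where $\delta$, $\bar w/a$ and $G^{\rm pre}/G$ vanish, $\Gamma=\begin{pmatrix}4&2\\2&4\end{pmatrix}$. The table evaluates our formulas in this limit. Its entries are calculations, not GPU measurements.

| Architecture | Worker time per request | Gain over replicas |
|---|---|---|
| Replicas, or the best disaggregated split | 8 | 1 |
| One pipeline, $P=8$, $k=3$ | 6.67 | 1.20 |
| One pipeline, $P=16$, $k=7$ | 6.29 | 1.27 |
| One pipeline, $P=32$, $k=15$ | 6.13 | 1.30 |
| Limit over all architectures | 6 | 1.33 |

## 6 Conclusion and Discussion

Over all combinations of replication, disaggregation and pipelining, the number of workers needed at arrival rate $\lambda$ is asymptotically $\lambda/\mu^*$. Mean latency targets add linear constraints to the program that defines $\mu^*$. For affine batch times, comparing the trace of $\Gamma$ with its largest eigenvalue tells an operator how much any change among these architectures could save.

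**Scope and limitations.** Theorem 4.2 is asymptotic. The constants $P_0$ and $R$ from our proof are very large, while the depth of a real pipeline is limited by the number of layers. Theorem 4.1 and the results of Section 5 hold at finite sizes. At a fixed depth $P\ge2$, they place the threshold between $N\mu_1$ and $N\mu^*$, but we do not determine it in general.

We compare architectures at the same KV budget. A pipeline also frees memory by dividing the weights among workers, and this effect enters through a larger $M$. Communication is free in our model. Charging for it preserves the instability bounds but may lower the attainable rates. Mixed GPU types, shared prefixes, separate attention workers, and streaming of caches from the CPU during a step are outside the model.

## Impact Statement

These results bound the hardware needed for a given LLM workload. They may help operators avoid unnecessary purchases and the associated energy use.

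## Appendix A Proofs of Theorems 4.1 and 4.2

### A.1 Proof of Theorem 4.1

**Lemma A.1.** *Fix a schedule, a number $k>0$, and a set $\mathcal S$ of steps completed by time $t$. Suppose that $\mathcal S$ contains $n_z\ge k\nu_z$ steps of type $z$, with total flight time $F_z$. Then some plan $y$ satisfies $kV(y)\le Nt$ and $t_z(y)\le F_z/n_z$ for all $z$. Every batch of $y$ is contained in a batch of the schedule.*

*Proof.* Mark each type-$z$ step of $\mathcal S$ independently with probability $k\nu_z/n_z$. For each run finished by time $t$, let $X$ count its marked steps by type. For $x\ne0$, put

$$
y_x=\frac1{Pk}\,\mathbb E\big[\text{number of runs with }X=x\big].
$$

Each step of $\mathcal S$ belongs to exactly $P$ runs, so $\sum_xy_x\,x=\nu$. By monotonicity, a run lasts at least $\tau(X)/P$. Summing over runs gives $kC(y)\le Nt$.

The runs of one step are disjoint intervals within its flight. Hence

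$$
k\nu_zt_z(y)=\mathbb E\sum_{\text{runs}}X_z\frac{\tau(X)}P\le\frac{k\nu_z}{n_z}F_z\le F_z .
$$

The first inequality gives $t_z(y)\le F_z/n_z$. The steps in flight at any time hold at most $NM$ tokens, so $\sum_zm_zF_z\le NMt$. Therefore $kU(y)=M^{-1}\sum_zm_zk\nu_zt_z(y)\le Nt$. $\square$

Almost surely, for every $z$, the requests that arrive by time $t$ contain $\lambda\nu_zt+o(t)$ steps of type $z$. Fix such a sample path.

For (a), let $\mathcal S$ consist of all steps completed by time $t$, and let $k=\min_zn_z/\nu_z$. The lemma gives $k\le N\mu^*t$, and this also holds if $k=0$. Each unfinished request has at most one step of each type. So $k\ge\lambda t-o(t)-Q(t)/\min_z\nu_z$. The two inequalities prove (a).

For (b), note that a request's time in the system is the sum of its step latencies. The requests that arrive by time $t$ therefore spend total time $O(t)$ in the system. Consequently only $O(1)$ of them remain at time $(1+\varepsilon/2)t$.

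Let $\mathcal S$ consist of the steps of the others. Then $n_z=\lambda\nu_zt+o(t)$ and $F_z/n_z\le D_z+o(1)$. Apply the lemma at time $(1+\varepsilon/2)t$ with $k=\min_zn_z/\nu_z$, and take $t$ large. $\square$

### A.2 Proof of Theorem 4.2

Write $V=V(y)$. Throughout, $x$ ranges over the support of $y$, and $\tau_{\max}$ is the largest value of $\tau(x)$ there. Fix $\eta\in(0,1)$ so small that

$$
\rho V(1+\eta)^6\le(1-\eta)^3,\qquad (1+\eta)^3t_z(y)+2\eta\tau_{\max}<t_z(y)+\varepsilon\quad\text{for all }z. \tag{3}
$$

All constants chosen in Steps 1 and 2, and all constants hidden in $O(\cdot)$, are independent of $P$ and $N$. We write $[n]=\{1,\dots,n\}$. Until the last paragraph, we assume that $\lambda=\rho N$.

We use a standard fact about reflected random walks.

**Fact A.2.** *Let $Z_0=0$ and $Z_i=(Z_{i-1}+\xi_i)^+$, where the $\xi_i$ are i.i.d. with negative mean and $\mathbb Ee^{\gamma\xi_1}\le1$ for some $\gamma>0$. Then $\mathbb P(Z_i>v)\le e^{-\gamma v}$ for all $i$ and all $v\ge0$. The long-run average of $Z_i$ is almost surely at most $1/\gamma$.*

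The tail bound is due to Kingman (1964). The average follows by comparison with the stationary version and the ergodic theorem. A suitable $\gamma$ exists whenever $\xi_1$ has negative mean and a finite moment generating function.

**Step 1: The batches of one lane.** Let $u=\eta\min_x\tau(x)$ and $d_x=\lceil\tau(x)/u\rceil$, so that

$$
\tau(x)\le ud_x\le(1+\eta)\tau(x).
$$

A *tick* is $u/P$ seconds. A run of $x$, or of any part of $x$, fits in $d_x$ ticks.

Let $\ell$ be a common multiple of the $d_x$. A *convoy* of $x$ is a sequence of $\ell/d_x$ copies of $x$, started $d_x$ ticks apart. It occupies a worker for $\ell$ ticks. We call $d_x$ its *pace*.

For an integer $n$, put

$$
n_x=\frac\ell{d_x}\Big\lceil\frac{ny_xd_x}\ell\Big\rceil,\qquad K=\Big\lceil\frac{(1+\eta)^4nV}{\ell u}\Big\rceil .
$$

Fix $n$ so large that

$$
ny_x\le n_x\le(1+\eta)ny_x,\qquad K\ell u\le(1+\eta)^5nV,
$$

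and that there are integers $c_z$ which satisfy, for every prompt length $s$,

$$
(1-\eta)n<\frac{c_{(s,1)}}{\nu_{(s,1)}}<\frac{c_{(s,2)}}{\nu_{(s,2)}}<\cdots\le n. \tag{4}
$$

Such integers exist for large $n$ because $\mathcal Z$ is finite.

Group $n_x$ copies of each $x$ into convoys. The number of convoys is

$$
\sum_x\frac{n_xd_x}\ell\le\frac{(1+\eta)^2nC(y)}{\ell u}\le K.
$$

Add empty convoys of pace 1 and length $\ell$ until there are exactly $K$. Let $\mathbf d=(d_1,\dots,d_K)$ list their paces.

**Step 2: Packing lanes onto workers.** Let $h$ be a positive integer and $J$ a multiple of $K$. A *period* has $T=J(h+1)\ell$ ticks. Divide it into $J$ consecutive *arcs* of $(h+1)\ell$ ticks each, and identify $\mathbb Z_T$ with $\{0,\dots,T-1\}$.

Let $\mathcal G$ be the set of $\psi\in\mathbb Z_T^K$ whose coordinates lie in distinct arcs, each among the first $h\ell$ ticks of its arc. A uniformly random $\psi$ lies outside $\mathcal G$ with probability at most $K^2/J+K/(h+1)$. Choose $h\ge1/\eta$ and $J$ so large that

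$$
T^K\le(1+\eta^2)|\mathcal G|. \tag{5}
$$

The *windows* of $\psi$ are the intervals $[\psi_k,\psi_k+\ell)$ for $k\in[K]$. Put $H=hJ/K$.

**Lemma A.3.** *There are integers $q$ and $R_0$, and a partition of $\mathcal G\times[q]$ into $R_0$ classes of size $H$, such that the $HK$ windows in each class are pairwise disjoint.*

*Proof.* A *pattern* consists of a bijection $\pi:[J/K]\times[K]\to[J]$ and, for each arc $j$, two numbers $e_j\in\{0,\dots,\ell-1\}$ and $\sigma_j\in\{0,\dots,h-1\}$.

A pattern defines $H$ points of $\mathcal G$, indexed by $(g,i)\in[J/K]\times\{0,\dots,h-1\}$. The $k$th coordinate of point $(g,i)$ lies in arc $j=\pi(g,k)$, at offset

$$
\big((i+\sigma_j)\bmod h\big)\,\ell+e_j .
$$

The windows in arc $j$ thus start at offsets $e_j,e_j+\ell,\dots,e_j+(h-1)\ell$. They are disjoint and lie inside the arc.

Now choose the pattern uniformly at random. The arcs of point $(g,i)$ form a uniformly random sequence of $K$ distinct arcs. Given these arcs, its offsets are independent and uniform on $\{0,\dots,h\ell-1\}$. So each point $(g,i)$ is uniform on $\mathcal G$.

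It follows that every $\psi\in\mathcal G$ occurs the same number $q$ of times among the points of all patterns. Label its occurrences $1,\dots,q$, and take one class for each pattern. $\square$

Define $\rho_0=Hn/(Tu)=\frac h{h+1}\cdot\frac n{K\ell u}$. The choices of $K$ and $h$ give

$$
(1+\eta)^{-6}\le\rho_0V\le(1+\eta)^{-4}. \tag{6}
$$

**Step 3: Routes.** For $\psi\in\mathcal G$, let $r(\psi)$ be the least $r\ge1$ with $\psi+r\mathbf d\in\mathcal G$, where addition is modulo $T$. Put $\Phi(\psi)=\psi+r(\psi)\mathbf d$.

Translation by $\mathbf d$ permutes $\mathbb Z_T^K$. On each of its cycles that meets $\mathcal G$, the map $\Phi$ sends every point of $\mathcal G$ to the next one, and the return times add up to the length of the cycle. Hence $\Phi$ is a bijection of $\mathcal G$, and

$$
\sum_{\psi\in\mathcal G}r(\psi)\le T^K. \tag{7}
$$

This is the finite form of Kac's lemma. Put $S_1(\psi)=0$ and $S_{p+1}(\psi)=S_p(\psi)+r(\Phi^{p-1}\psi)$. Then $\Phi^{p-1}\psi=\psi+S_p(\psi)\mathbf d$ modulo $T$.

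A *grid* has $R_0$ workers at each of the $P$ stages, one for each class of Lemma A.3. Its *lanes* are the pairs $(\psi,b)\in\mathcal G\times[q]$. At stage $p$, lane $(\psi,b)$ uses the worker whose class contains $(\Phi^{p-1}\psi,b)$.

In every period $i$, the lane launches the $K$ convoys of Step 1. Convoy $k$ starts stage $p$ at tick

$$
iT+\psi_k+S_p(\psi)d_k. \tag{8}
$$

We check that this timetable is feasible. Since $S_{p+1}-S_p\ge1$, every batch finishes stage $p$ before it starts stage $p+1$. Modulo $T$, the lane occupies exactly the windows of $\Phi^{p-1}\psi$ at stage $p$. Since $\Phi$ is a bijection, each worker hosts exactly $H$ lanes, and their windows are disjoint by Lemma A.3. Successive launches of the same convoy are $T\ge\ell$ ticks apart. So no two runs on a worker overlap.

By (5), (7) and the bijectivity of $\Phi$, the nonnegative number $S_P(\psi)-(P-1)$ has average at most $\eta^2P$ over $\mathcal G$. Call a lane *active* if $S_P(\psi)\le(1+\eta)P$. By Markov's inequality, at least a fraction $1-\eta$ of the lanes are active. We use only these lanes.

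Let $\theta=Tu/P$ be the length of a period in seconds. Put

$$
\Lambda_x=\Big\lceil\frac{(1+\eta)Pd_x}T\Big\rceil+1,\qquad\text{so that}\qquad \Lambda_x\theta\le(1+\eta)^2\tau(x)+2\theta. \tag{9}
$$

Consider a batch $x$ launched by an active lane in period $i$. By (8) and $\psi_k+\ell\le T$, it is complete by the start of period $i+\Lambda_x$. We say that its requests *return* at that moment. Since $S_P\ge P-1$, the return comes at most $2\eta\tau_{\max}+O(1/P)$ seconds after the actual completion.

**Step 4: The policy.** Put $R=\lceil R_0/\eta\rceil$, and form $\lfloor N/(R_0P)\rfloor$ grids. Each grid has $R_0H$ lanes. So the number of active lanes lies between $(1-\eta)^2NH/P$ and $NH/P$.

Send each arrival to a uniformly random active lane. Let $\bar n$ be the mean number of arrivals per period in one lane. It lies between $n\rho/\rho_0$ and $n\rho/(\rho_0(1-\eta)^2)$. By (3) and (6),

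$$
n\rho V\le\bar n\le(1-\eta)n. \tag{10}
$$

From now on, we consider one active lane. A *seat* of type $z$ is a place for one type-$z$ step in a launched batch. Each period offers $\sum_xn_xx_z\ge n\nu_z\ge c_z$ such seats. Order them once and for all by increasing $\tau(x)$.

The lane keeps a first-come-first-served queue for each type. The queues of the types $(s,1)$ are *entry queues*, and their requests hold no memory. The other queues are *inner queues*. At the start of each period, new arrivals join the entry queues, and unfinished returning requests join the queue of their next type. The policy does not check whether a request has finished until it returns.

The lane works in *rounds*, each with two phases.

1. *Normal phase.* At the start of each period, and for each $z$, seat as many requests from queue $z$ as possible up to $c_z$, using the first seats in the order. End the phase after $P^5$ periods, or earlier if some inner queue exceeds $\sqrt P$ after seating.
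2. *Drain phase.* Do not serve the entry queues. Wait until all seated requests have returned. Then run the started requests to completion one at a time, always in the first seat of the required type. Finally, idle until the phase has lasted exactly $\Delta$ periods, where $\Delta$ is fixed in Step 5.

Every round begins with no started requests. The policy is resident.

**Step 5: Memory.** Charge a seated request its full memory from seating until return. This can only overestimate the memory in use. By (9), (6) and $n/\theta=\rho_0P/H$, the seated requests hold at most

$$
\sum_xn_x\Lambda_xm(x)\le(1+\eta)^3\frac n\theta MU(y)+O(1)\le\frac{PM}{(1+\eta)H}+O(1).
$$

Each seat has a fixed return delay. So at most $c_z$ requests return from type-$z$ steps in any one period. During a normal phase, the inner queues therefore contain $O(\sqrt P)$ requests, each holding at most $L$ tokens. During a drain, only one request grows at a time, and it leaves before the next one resumes. This adds at most $L$ tokens.

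For large $P$, the lane thus never holds more than $PM/H$ tokens. Each worker stores a fraction $1/P$ of the memory of $H$ lanes. So the memory constraint holds on every sample path.

In particular, there are always $O(P)$ started requests. Each needs $O(1)$ further steps, of $O(P)$ periods each. We can therefore fix $\Delta=O(P^2)$ so that every drain finishes in time.

**Step 6: Queue lengths and positive recurrence.** All queue lengths are measured after seating.

First consider an inner type $z=(s,j)$, and let $z'=(s,j-1)$. Given the history used by the policy, each request returning from a type-$z'$ step continues independently with probability $\nu_z/\nu_{z'}$. At most $c_{z'}$ such requests return per period. Add independent dummy trials to make exactly $c_{z'}$ trials in each period. During a normal phase, queue $z$ is then dominated by a reflected walk with i.i.d. increments

$$
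\operatorname{Bin}(c_{z'},\nu_z/\nu_{z'})-c_z .
$$

These increments have negative mean by (4).

Call a round *short* if its normal phase lasts fewer than $P^5$ periods. By Fact A.2, a round is short with conditional probability at most $|\mathcal Z|P^5e^{-\gamma\sqrt P}$ given the past, for a constant $\gamma>0$. For large $P$ this is at most $1/4$. On an enlarged probability space, there are therefore i.i.d. Bernoulli$(1/4)$ variables $\beta_j$ such that $\beta_j=1$ whenever round $j$ is short.

Almost surely, the first $j$ rounds last at least $(3/4-o(1))jP^5$ periods. Drains thus occupy a long-run fraction $O(P^{-3})$ of the time. It follows that the long-run average length of the inner queues is $O(\sqrt P)$.

Next consider an entry queue $z$. Write $c=c_z$ and $\zeta=\frac12(c-(1-\eta)n\nu_z)$, which is positive by (4). Let $A_i$ be the number of requests that join the queue in period $i$. These variables are i.i.d. Poisson, with mean at most $c-2\zeta$ by (10). Let $I_i$ indicate that period $i$ belongs to a drain. The queue length satisfies

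$$
B_i=(B_{i-1}+A_i-c+cI_i)^+ .
$$

By induction, $B_i\le B'_i+Y_i$, where $B_0'=Y_0=0$ and

$$
B'_i=(B'_{i-1}+A_i-c+\zeta)^+,\qquad Y_i=(Y_{i-1}+cI_i-\zeta)^+ .
$$

By Fact A.2, the long-run average of $B'_i$ is $O(1)$.

To bound $Y_i$, take $P$ so large that $\zeta P^5\ge2c\Delta$. Let $Y^{(j)}$ be its value at the end of round $j$. Every round raises $Y$ by at most $c\Delta$. If round $j$ is not short, then

$$
Y^{(j)}\le(Y^{(j-1)}-2c\Delta)^++c\Delta .
$$

By induction, $Y^{(j)}\le c\Delta(1+Z_j)$, where $Z_0=0$ and $Z_j=(Z_{j-1}+2\beta_j-1)^+$. The sum of $Y_i$ over round $j$ is at most

$$
\frac{(Y^{(j-1)})^2}{2\zeta}+\Delta\big(Y^{(j-1)}+c\Delta\big)=O\big(\Delta^2(1+Z_{j-1})^2\big).
$$

The chain $Z_j$ has a geometric stationary distribution. So the average of $(1+Z_j)^2$ converges almost surely to an absolute constant. The long-run average of $Y_i$ is therefore $O(\Delta^2/P^5)=O(1/P)$.

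We have shown that the total queue length in the lane has long-run average $O(\sqrt P)$ almost surely.

The queue lengths, the occupied seats with their times to return, and the current phase with its age form a countable Markov chain. Only the entry queues are unbounded. Start the chain in the state where a round is ending and the lane is empty.

This state can be reached from every other state. Indeed, if no requests arrive, each new round removes at least one request from each nonempty entry queue and finishes all the requests it starts. So the chain is irreducible on its reachable states. By the bound on average queue length, it spends a positive fraction of time in a finite set. Hence it is positive recurrent.

**Step 7: Latency.** Visits to the initial state are regeneration times with finite mean spacing. By the renewal-reward theorem, average latencies converge almost surely and can be computed over regeneration cycles. The latency of a type-$z$ step has three parts.

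- From becoming ready to joining its queue, the step waits at most $2\eta\tau_{\max}+O(1/P)$ seconds, by Step 3.
- By Little's law, (10) and Step 6, it spends on average $O(\sqrt P)$ periods in the queue. This is $O(P^{-1/2})$ seconds.
- From seating in a batch $x$ to completion, it takes at most $(1+\eta)^2\tau(x)+2\theta$ seconds, by (9).

The fastest seats are filled first. So in every period, the average of $\tau(x)$ over the occupied type-$z$ seats is at most its average over all type-$z$ seats, which is

$$
\frac{\sum_xn_xx_z\tau(x)}{\sum_xn_xx_z}\le(1+\eta)t_z(y).
$$

These bounds hold in each of the finitely many lanes. Hence

$$
D_z\le(1+\eta)^3t_z(y)+2\eta\tau_{\max}+O(P^{-1/2}).
$$

By (3), this is at most $t_z(y)+\varepsilon$ for large $P$.

Finally, suppose that $\lambda<\rho N$. Add an independent Poisson stream of simulated requests, of rate $\rho N-\lambda$ and with the same length distribution, and treat them like real ones. The regeneration times above still apply. The real requests are an independent thinning of the combined stream, so they have the same average latencies by the renewal-reward theorem. $\square$

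### A.3 Proof of Corollary 4.3

Under a stable policy, $Q$ is tight along the observation times, so the system is not overloaded. Without latency targets, the claims now follow from Theorems 4.1(a) and 4.2, with $P=P_0$ and $N=\lceil\lambda/\rho\rceil$ for large $\lambda$.

With targets, let $y^0$ be a plan with $t_z(y^0)\le\bar D_z-\sigma$ for all $z$, where $\sigma>0$. Note that $V$ is convex and each $t_z$ is linear.

Suppose that a policy meets the targets with $N$ workers. Take $y$ from Theorem 4.1(b), with $\varepsilon<\sigma$. The plan $(1-\varepsilon/\sigma)y+(\varepsilon/\sigma)y^0$ meets the targets. Its value of $V$ is at most $(1+\varepsilon)N/\lambda+\varepsilon V(y^0)/\sigma$. Letting $\varepsilon\to0$ gives the lower bound.

Conversely, mixing any feasible plan with an arbitrarily small weight of $y^0$ makes all the targets strict. Theorem 4.2 then gives the matching upper bound. $\square$

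## Appendix B Proofs of Theorems 5.1–5.4

**Lemma B.1.** *Suppose that a periodic timetable of batches obeys the computation and memory constraints when all its seats are filled. Suppose also that it offers type-$z$ seats at a rate greater than $\lambda\nu_z$, for every $z$. Then some unrestricted policy that follows the timetable and does not use output lengths is stable.*

*Proof.* Replace the period $\theta$ by a large multiple. We can then choose integers $c_z$, no larger than the number of type-$z$ seats per period, such that

$$
\lambda\theta<c_{(s,1)}/\nu_{(s,1)}<c_{(s,2)}/\nu_{(s,2)}<\cdots\quad\text{for every }s.
$$

Let every seated request return after a fixed number of periods, large enough for any batch to complete. Run the normal phase of Appendix A.2 forever, and swap a cache out whenever its request has no step in flight.

As in Step 6, each queue is dominated by a reflected walk with negative drift and binomial or Poisson input. By Fact A.2, the average queue lengths are finite. The empty state can be reached from every state, so the chain is positive recurrent. $\square$

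**Lemma B.2.** *For every $\bar x\in\mathbb R_+^{\mathcal Z}\setminus\{0\}$, there is a finitely supported random batch $X$ with $\mathbb EX=\bar x$ that always satisfies*

$$
m(X)\le m(\bar x)+2L,\qquad w(X)\le w(\bar x)+2\max\{w_z:\bar x_z>0\}.
$$

*Proof.* Consider the polytope of vectors $v$ with $\lfloor\bar x\rfloor\le v\le\lceil\bar x\rceil$, $m(v)=m(\bar x)$ and $w(v)=w(\bar x)$. It contains $\bar x$, and each of its vertices has at most two fractional coordinates. Choose a random vertex with mean $\bar x$. Then round its fractional coordinates at random, preserving their means. $\square$

**Proof of Theorem 5.1.** If $P=1$, every executed batch has memory at most $M$. The same is then true of the plan in Lemma A.1. So the proof of Theorem 4.1(a) applies with $\mu_1$ in place of $\mu^*$. In a disaggregated cluster, it applies to each pool and its own types.

Conversely, let $y$ attain $1/\mu_1$. Let every worker cycle through $\lceil ny_x\rceil$ copies of each batch $x$. As $n\to\infty$, the total rate of type-$z$ seats tends to $N\mu_1\nu_z$, so Lemma B.1 applies. For a disaggregated cluster, do the same in each pool, adding arbitrarily little idle time to make both periods rational.

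The sum of a prefill plan and a decode plan is a plan. Hence $1/\mu_1\le1/\mu_1^{\rm pre}+1/\mu_1^{\rm dec}$, which gives the inequality between the two thresholds.

If all batches of a plan have $m(x)\le M$, then $U\le C$. This proves $\mu_1\le\mu^*$.

Now take any plan $y$. Split each batch $x$ greedily into pieces of memory at most $M$. Every piece except the last has memory greater than $M-L$. So there are at most $1+m(x)/(M-L)$ pieces, and each takes time at most $\tau(x)$. Therefore

$$
\frac1{\mu_1}\le C(y)+\frac{U(y)}{1-\delta}\le\Big(1+\frac1{1-\delta}\Big)V(y).\qquad\square
$$

**Proof of Theorem 5.2.** Let $\xi=(\xi_1,\xi_2)$ be a nonnegative unit eigenvector of $\Gamma$ for the eigenvalue $\|\Gamma\|$. For every nonzero batch,

$$
\tau(x)\Big(\xi_1^2\frac{m(x)}M+\xi_2^2\Big)=\xi_1^2\frac{am(x)}M+\xi_2^2w(x)+\Big[\xi_2^2a+\xi_1^2\frac{w(x)m(x)}M\Big].
$$

By the arithmetic-geometric mean inequality and then Cauchy–Schwarz, the bracket is at least

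$$
2\xi_1\xi_2\sqrt{aw(x)m(x)/M}\ \ge\ 2\xi_1\xi_2\sum_zx_z\sqrt{aw_zm_z/M}.
$$

The whole expression is thus at least $\sum_zx_z(\xi^\top v_z)^2$. Summing with weights $y_x$ gives

$$
V(y)\ge\xi_1^2U(y)+\xi_2^2C(y)\ge\xi^\top\Gamma\xi=\|\Gamma\|.
$$

For the upper bound, first suppose that every $w_z$ is positive. Then $\xi_1,\xi_2>0$. Put

$$
k_z=\frac{\xi_2}{\xi_1}\sqrt{\frac{aM}{m_zw_z}},
$$

and serve type $z$ in batches that consist of $\lceil k_z\rceil$ steps of that type. By the two eigenvector equations,

$$
C\le\sum_z\nu_z\Big(w_z+\frac a{k_z}\Big)=\Gamma_{22}+\frac{\xi_1}{\xi_2}\Gamma_{12}=\|\Gamma\|,
$$

$$
U\le\sum_z\nu_z\frac{m_z}M\big(a+(k_z+1)w_z\big)\le\Gamma_{11}+\frac{\xi_2}{\xi_1}\Gamma_{12}+\delta W\le(1+\delta)\|\Gamma\|.
$$

If some $w_z$ vanish, replace every $w_z$ by $w_z+\varepsilon$. This can only increase $1/\mu^*$, and $\|\Gamma\|$ is continuous in $\varepsilon$. Let $\varepsilon\to0$.

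For $\mu_1$, note that $C(y)=a\sum_xy_x+W$. If all batches have memory at most $M$, then $\sum_xy_x\ge G/M$, so $C\ge\operatorname{tr}\Gamma$. Single-type batches of size $\lfloor M/m_z\rfloor\ge(1-\delta)M/m_z$ give $C\le\operatorname{tr}\Gamma/(1-\delta)$. The same argument applies to each pool. $\square$

**Proof of Theorem 5.3.** We have $\tau(x)\ge a+\kappa m(x)$. The matrix of this affine function has rank one and trace $aG/M+\kappa G$. So $V(y)\ge aG/M+\kappa G$ by Theorem 5.2. We also have $\tau(x)\ge w(x)+\kappa m(x)$, which gives $C(y)\ge W+\kappa G$. This proves the first inequality. The second is part of Theorem 5.1.

For the third, apply Lemma B.2 to $\bar x=(M-2L)\nu/G$. The weights $y_x=\frac G{M-2L}\mathbb P(X=x)$, for $x\ne0$, form a plan whose batches have memory at most $M$. This plan satisfies

$$
C(y)\le\frac G{M-2L}\big(\max\{a,w(\bar x)\}+2\bar w+\kappa M\big)\le\frac{V_0+2\bar wG/M}{1-2\delta}.\qquad\square
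$$

**Proof of Theorem 5.4.** Put $n=PM/G'$ and

$$
\Theta=\max\Big\{a+2\bar w^{\rm dec}+\frac{nW^{\rm dec}}k,\ \frac{a+2\bar w^{\rm pre}+nW^{\rm pre}}{P-k}\Big\}.
$$

Condition (2) is equivalent to $\lambda<n/\Theta$.

In each cycle of $\Theta$ seconds, we launch $k$ decode batches and one prefill batch. Draw them from the distributions that Lemma B.2 gives for $n\nu^{\rm dec}/k$ and $n\nu^{\rm pre}$, respectively. More precisely, approximate these distributions by rational frequencies on the same supports, and use the batches in a periodic order. If the approximation is close enough, type-$z$ seats are offered at a rate greater than $\lambda\nu_z$.

Divide time into slots of $\Theta/P$ seconds, and number the stages $p=0,\dots,P-1$. By the choice of $\Theta$, a decode run fits in one slot and a prefill run fits in $P-k$ slots.

Decode batch $i\in\{0,\dots,k-1\}$ of cycle $c$ runs stage $p$ in slot $cP+i+p$. For every integer $c$, this leaves stage $p$ free during the interval

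$$
[\,cP+p+k,\ cP+p+P\,),
$$

measured in slots. Call this interval gap $(c,p)$. The prefill batch of cycle $c$ runs stage $p$ in gap $(c+p,p)$. That gap ends before gap $(c+p+1,p+1)$ begins, so the stages are run in order. No gap is used twice.

A decode batch is in flight for at most $P$ slots, so at most $k$ decode batches are in flight at once. A prefill batch is in flight for at most $P^2+P-1-k$ slots, and one is launched every $P$ slots. So at most $P+1$ prefill batches are in flight at once. Since $k+P+1\le2P$, the total memory in flight is at most

$$
k\Big(\frac{nG^{\rm dec}}k+2L\Big)+(P+1)\big(nG^{\rm pre}+2L\big)\le n\big(G+PG^{\rm pre}\big)+4PL=PM.
$$

Each worker stores a fraction $1/P$ of this total. The timetable is therefore feasible, and Lemma B.1 gives a stable policy. $\square$
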